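# Fused Density Estimation and the Stochastic Complexity of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the minimax regret under logarithmic loss, up to a vanishing error, for densities of log-bounded variation on any geometric network. If the log-density has total variation at most $R$ and the network $G$ has $\beta$ independent cycles, the regret for $n$ observations is
$$\tfrac32(z^2R^2n)^{1/3}-\tfrac{\beta+1}{6}\log n+c(G,R)+o(1),\qquad z\tanh z=1.$$
The constant $c(G,R)$ is explicit in terms of the spanning trees and node degrees of $G$. Each cycle therefore saves $\frac16\log n$ nats, each branch point of a tree saves a fixed amount, and the interval is strictly the hardest network. For logarithmic loss, this confirms and quantifies a suggestion of Bassett and Sharpnack. We also show that their fused density estimator, with an explicit penalty, yields a code that is asymptotically within one bit of minimax on every network.

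## 1 Introduction

A histogram summarizes a sample, and one way to judge the summary is by how well it compresses the data [14]. The fused density estimator (FDE) of Bassett and Sharpnack [1] selects a histogram by penalizing the likelihood with the total variation of the log-density. It is defined on any network of line segments, such as a road system, and its squared Hellinger risk is $O(n^{-2/3})$ on each of them.

That bound does not distinguish one network from another. Bassett and Sharpnack close by asking whether some networks are easier than the interval, and they argue informally that both cycles and branching should help. In regression on graphs, the known dependence of rates on the graph [7, 12] arises when the graph grows with the sample. On a fixed network the effect is too small to be seen in a rate, and it calls for an exact calculation.

We make this calculation for the minimax regret under logarithmic loss, also called the stochastic complexity of the model. Shtarkov [16] expressed it as the logarithm of the integral of the maximized likelihood. For regular parametric families it is known up to $o(1)$ [13, 18]. For nonparametric classes, entropy methods give bounds on its order [2]. In the Gaussian model, Mourtada [11] expressed it through intrinsic volumes. These are all known for bounded monotone functions [4] and Lipschitz balls [8], but for the total variation ball [8] obtains only the first. We know of no earlier determination of even the leading constant for bounded variation, on the interval or elsewhere.

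**Contribution 1.** We give an exact formula, on any network, for the integral of the penalized likelihood over samples whose FDE has a jump on every edge.

The change of variables from data to estimate and subgradient is the idea behind Steiner's formula, and Zhou [20] used it for the lasso. Our subgradient is the network form of the taut string [3, 10]. The formula turns the bins of the FDE into a renewal process. A different renewal structure, for the taut string under Wiener measure, was found by Schertzer [15].

**Contribution 2.** We determine the minimax regret up to $o(1)$ on every network. The leading term is universal, cycles enter at order $\log n$, and branching and edge lengths enter at order one.

The theory in [1] uses a penalty that depends on the unknown density. The expansion identifies one that depends only on $n$ and $R$.

**Contribution 3.** We prove that the FDE with $\lambda=(z^2/R)^{1/3}n^{-2/3}$ defines a code whose regret is asymptotically within $0.62$ nats of minimax.

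### 1.1 Problem Statement

A *geometric network* $G$ is a finite connected graph $(V,E)$ in which each edge $e$ is a closed interval of length $\ell_e$. Loops and parallel edges are allowed, and $\deg v$ counts edge ends. We orient each edge from a tail $e^-$ to a head $e^+$. A function $g$ on $G$ has one value at each node, and $\mathrm{TV}(g)$ is the sum of its pointwise variations over the closed edges. For fixed $R>0$, let
$$\mathcal F_R=\Big\{f=e^g:\ \mathrm{TV}(g)\le R,\ \int_Gf\,dx=1\Big\}.$$
The *minimax regret* is
$$\mathrm{Reg}_n(G,R)=\inf_q\ \sup_{x\in G^n,\,f\in\mathcal F_R}\log\frac{\prod_if(x_i)}{q(x)},$$
where $q$ ranges over *codes*, that is, probability densities on $G^n$. By [16] it equals $\log S_n$, where
$$S_n=S_n(\ell,R)=\int_{G^n}\sup_{f\in\mathcal F_R}\prod_if(x_i)\,dx.$$
A common rescaling of the edges does not change $S_n$, so we take $\sum_e\ell_e=1$ unless we say otherwise.

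For $\kappa>1$, put
$$\Phi_x(\kappa)=\max\Big\{\sum_ig(x_i)-\kappa\,\mathrm{TV}(g):\ \int_Ge^g\,dx=1\Big\}.$$
The maximizer $\hat g$ is the logarithm of the FDE with penalty $\lambda=\kappa/n$. Write $T=T_x(\kappa)=\mathrm{TV}(\hat g)$ and
$$Z_n(\kappa,s)=\int_{G^n}e^{\Phi_x(\kappa)-sT_x(\kappa)}\,dx.$$
We ignore samples with ties or with observations at nodes. They form a null set, on which a code can be redefined freely.

Throughout, $z=1.19967\ldots$ is the positive root of $z\tanh z=1$, and
$$N=(z^2R^2n)^{1/3},\qquad \beta=|E|-|V|+1,\qquad \mathcal K(G)=\sum_{\text{spanning trees }\mathcal T}\ \prod_{e\notin\mathcal T}\ell_e .$$

## 2 Computation

This section reduces $Z_n$ to a calculation involving one bin at a time. Proofs are in Appendix A.

**Theorem 2.1 (Informal).** *Weight each sample by $e^{\Phi_x(\kappa)}$. Along each edge, the bins of the FDE then form a Markov renewal process with exponential jump sizes. The edges interact through the bins at the nodes, the prescribed lengths and sample size, and the requirement that the jumps around each cycle sum to zero.*

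Theorem 2.3 and Proposition 2.4 make this precise.

### 2.1 Main Computational Results

The observations and nodes divide $G$ into open intervals, which we call *gaps*. A *step function* is constant on each gap and takes the larger adjacent value at each observation. Thus an upward jump occurs just before an observation, and a downward jump just after it. Jumps may also occur at the ends of edges.

A *flow* for a step function $c$ is a function $U$ on each oriented edge with these properties:

- $U$ increases by $1$ at each observation and has derivative $-e^c$ on the gaps.
- $|U|\le\kappa$.
- At each node the outward values sum to zero. The outward value is $U$ at a tail and $-U$ at a head.

Reversing an edge and replacing $U$ by $-U$ preserves these properties.

**Lemma 2.2.** *The FDE is unique, and $\hat g$ is a step function. A step function $c$ equals $\hat g+\log n$ if and only if it has a flow equal to $-\kappa$ at its upward jumps and to $\kappa$ at its downward jumps. A jump at a node is downward when leaving the node, and at least one edge end at each node has no jump. The function $\Phi_x$ is convex and continuously differentiable, with $\Phi_x'=-T_x$.*

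Call a sample *regular* if $\hat g$ has a jump on every closed edge. The jumps then cut $G$ into *bins*. There is an interval bin between consecutive jumps on an edge, and a star bin at each node. A star has one arm for each edge end, and an arm is empty if its jump is at the node. The *mass* of a set is the integral of $e^c$ over it.

Measured in mass, $U+\kappa$ is a path of the process $Y_m=Y_0+\Pi_m-m$, where $\Pi$ is a unit Poisson process. Let $b=2\kappa$ and define
$$\pi_{y,y'}=\sum_{m>0,\ m\in y-y'+\mathbb N_0}\mathbb P_y\big(Y_m=y',\ Y\in[0,b]\text{ up to time }m\big)\,\delta_m.\tag{1}$$
A jump of sign $\sigma$ ends one bin at level $y'_\sigma$ and starts the next at level $y_\sigma$, where
$$y'_+=0,\qquad y_+=1,\qquad y'_-=b-1,\qquad y_-=b.$$
Write $\pi_{\sigma\sigma'}=\pi_{y_\sigma,y'_{\sigma'}}$. An interval bin between jumps of signs $\sigma$ and $\sigma'$ receives the weight $m\,\pi_{\sigma\sigma'}(dm)$. A star with outward flows $u_j$, arm masses $m_j$ and outward jump signs $\sigma_j$ receives the weight
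$$\Big(\sum_jm_j\Big)\,\delta\Big(\sum_ju_j\Big)\prod_j\Big[1_{|u_j|<\kappa}\,du_j\,\pi_{\kappa+u_j,\,y'_{\sigma_j}}(dm_j)+1_{\sigma_j=-}\,\delta_\kappa(du_j)\,\delta_0(dm_j)\Big].\tag{2}$$
The constraint $\sum u_j=0$ is solved for the flow of any nonempty arm. The term with all arms empty is omitted.

Let $\nu$ be the product of these weights, summed over the numbers and signs of the jumps. Assign a height $c_B$ to each bin, with one fixed star at height zero. Let $dc$ be Lebesgue measure on the other heights, restricted so that the jumps have their prescribed signs. Write $T$ for the sum of the jump sizes and $c_v$ for the height of the star at $v$. Summing over the arms and interval bins of an edge, set
$$M_e=\sum m,\qquad L_e=\sum m\,e^{-c},\qquad \mathcal W=\prod_e\frac{e^{-(c_{e^-}+c_{e^+})/2}}{L_e}.$$
We regard $\eta=\log\ell$ as a point of $\mathbb H=\mathbb R^E/\mathbb R\mathbf 1$. Lebesgue measure on $\mathbb H$ is normalized by setting one coordinate to zero.

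**Theorem 2.3.** *Let $\rho=\kappa-\frac12$. For every measurable $\varphi\ge0$,*
$$\frac{n^ne^{-n}}{n!}\int_{\mathbb H}\int_{\rm regular}e^{\Phi_x(\kappa)}\varphi(\eta,T)\,dx\,d\eta=\int1\Big\{\sum_eM_e=n\Big\}\,\varphi(\log L,T)\,\mathcal W\,e^{-\rho T}\,dc\,d\nu .$$
*Under $\nu$, the total mass $\sum_eM_e$ is always an integer.*

### 2.2 Additional Properties of the Bins

Define
$$Q_{\sigma\sigma'}(\theta)=\int me^{-\theta m}\,\pi_{\sigma\sigma'}(dm),\qquad h_\pm=(Q_{+-}/Q_{-+})^{\pm1/4},$$
and let $\chi(\theta)$ be the largest eigenvalue of the $2\times2$ matrix $Q$. The effect of a node of degree $d$ is described by
$$\gamma_d=-z\,\frac{\partial}{\partial w}a_w^{*d}(0)\Big|_{w=z},\qquad a_w(u)=\frac{\cosh wu}{\cosh w}\,1_{|u|\le1},\tag{3}$$
where $*d$ denotes $d$-fold convolution. These numbers are positive, with $\gamma_1=1/\cosh z$ and $\gamma_2=1$.

**Proposition 2.4.** *Let $\kappa\to\infty$ and $s=o(\kappa)$, and put $\tilde\kappa=\kappa+\frac16$ and $\rho_s=\rho+s$. The equation $\chi(\theta)=\rho_s$ has the unique solution*
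$$\theta(\kappa,s)=\frac{z^2}{2(\tilde\kappa+s)^2}\Big\{1-2(z^2-1)\frac{s^2}{\tilde\kappa^2}+O\Big(\frac{|s|^3}{\kappa^3}+\frac1{\kappa^2}\Big)\Big\}.\tag{4}$$
*At this $\theta$,*
$$P(\sigma;dm,\sigma')=\frac{h_{\sigma'}}{\rho_sh_\sigma}\,me^{-\theta m}\,\pi_{\sigma\sigma'}(dm)\tag{5}$$
*is a probability kernel, and the following hold.*

1. *The signs form a symmetric Markov chain whose lag-one correlation tends to $2-z^2$.*
2. *The stationary mean of $m$ is $\mu=z^{-2}\kappa^2\{1+O((1+|s|)/\kappa)\}$. Given $(\sigma,\sigma')$, the variable $m/\kappa^2$ has a uniformly bounded exponential moment and converges in law. For $(\sigma,\sigma')=(-,+)$ the limit has a density.*
3. *For a star of degree $d$, the weight (2) multiplied by $e^{-\theta\sum m_j}\prod_jh_{\sigma_j}$ has total mass $J_d\sim2^{d/2}\kappa^{d+1}\gamma_d/z^2$. Under its normalization, $\sum m_j/\kappa^2$ has a uniformly bounded exponential moment.*

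## 3 Statistical Rates

We first state the expansion of the regret, and then use it to compare networks.

### 3.1 The Minimax Regret

**Theorem 3.1.** *For every geometric network $G$ and every $R>0$, as $n\to\infty$,*
$$\begin{aligned}\mathrm{Reg}_n(G,R)={}&\frac32N-\frac{\beta+1}2\log N-\frac12\log\mathcal K(G)+\sum_{v\in V}\log\gamma_{\deg v}\\&+\frac\beta2\log\frac{z^4(z^2-1)}{4\pi}+\frac12\log\frac{4\pi(z^2-1)}{3z^2}-\frac R6+o(1).\end{aligned}$$

Subdividing an edge changes no term of this formula, since $\gamma_2=1$.

The next theorem concerns the code obtained by normalizing the penalized likelihood of the FDE. This is a normalized maximum likelihood code with a luckiness function, in the terminology of [5].

**Theorem 3.2.** *Let $\lambda_n=(z^2/R)^{1/3}n^{-2/3}$ and $q_n(x)=e^{\Phi_x(n\lambda_n)}/Z_n(n\lambda_n,0)$. On every geometric network, the worst-case regret of $q_n$ against $\mathcal F_R$ is at most*
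$$\mathrm{Reg}_n(G,R)+\frac12\log\frac3{2(z^2-1)}+o(1).$$
*The excess is $0.614\ldots$ nats, which is less than one bit.*

*Proof Sketch* (full proofs in Appendices A and B). By Section 2, $\log Z_n(\kappa,0)$ is close to $nz^2/(2\tilde\kappa^2)$. Adding $\kappa R$ and minimizing over $\kappa$ gives $\frac32N-R/6$, and a typical FDE then has about $N$ bins.

Along each edge, $\hat g$ is a centered walk with about $N\ell_e$ steps. These walks must close around $\beta$ cycles. A local limit theorem shows that this costs a factor proportional to $N^{-\beta/2}\mathcal K(G)^{-1/2}$. The stars contribute the factors $\gamma_d$.

Finally, the dependence of $Z_n(\kappa,s)$ on $s$ gives a central limit theorem for $T$. From it we obtain the exact loss in passing from the penalty to the constraint.

### 3.2 Comparison of Geometric Networks

With constants rounded, Theorem 3.1 gives
$$\tfrac32N-\tfrac12\log N-\tfrac R6-1.064\quad\text{(interval)},\qquad\qquad\tfrac32N-\log N-\tfrac R6-1.190\quad\text{(circle)}.$$
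The general comparison is as follows.

**Corollary 3.3.** *For every $G$,*
$$\mathrm{Reg}_n([0,1],R)-\mathrm{Reg}_n(G,R)=\frac\beta6\log n+O(1).$$
*If $G$ is a tree, this difference converges to*
$$\sum_{v:\ \deg v\ge3}-\log\big(\gamma_{\deg v}\,\gamma_1^{\deg v-2}\big),$$
*and every summand is positive. Hence every network other than a path has strictly smaller regret than the interval for all large $n$.*

For example, a node of degree three in a tree saves $0.061$ nats.

Standard arguments also settle the question of Hellinger rates on a fixed network. Let $\mathcal M_n(G,R)$ be the minimax risk over $\mathcal F_R$, among all density estimators, for the loss $\frac12\int(\sqrt f-\sqrt{\tilde f})^2$.

**Corollary 3.4.** *There is an absolute constant $c>0$ such that, for all $G$ and $R$,*
$$c\le\liminf_n\,(n/R)^{2/3}\mathcal M_n(G,R)\le\limsup_n\,(n/R)^{2/3}\mathcal M_n(G,R)\le\tfrac34z^{2/3}<0.85.$$

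So no fixed network has a faster Hellinger rate than the interval. The finer expansion is proved for the regret only, and we do not treat networks that change with $n$.

## A Appendix: Proofs

### A.1 Proofs from Section 2

*Proof of Lemma 2.2.* We begin with the reduction in [1, Section 2]. Optimizing over an additive constant shows that $c=\hat g+\log n$ maximizes
$$\sum_ic(x_i)-\int e^c-\kappa\,\mathrm{TV}(c),$$
and that the maximum is $\Phi+n\log n-n$. If $c$ is not constant on a gap, replacing it there by its infimum strictly improves the objective. Since $\kappa>\frac12$, the best value at an observation is the larger adjacent value.

Let gap $i$ have length $\Delta_i$, value $c_i$ and mass $m_i=\Delta_ie^{c_i}$. Let $\bar n_i$ be half the number of observations among its endpoints. The objective becomes
$$\sum_i(\bar n_ic_i-m_i)-\rho\sum_{\text{observations}}|\text{jump}|-\kappa\sum_{\text{edge ends}}|\text{jump}|.\tag{6}$$
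It is concave, has compact superlevel sets, and is strictly concave in the gap values.

The stationarity conditions along an edge read $m_i=\bar n_i+u_{i-1}-u_i$. Here $u_i\in-\rho\,\partial|\text{jump}|$ at an observation and $u_i\in-\kappa\,\partial|\text{jump}|$ at an edge end. Stationarity in a node value says that the outward multipliers sum to zero. Setting $U(x_i\pm)=u_i\pm\frac12$ at observations, and $U=u_i$ at edge ends, gives exactly the flow conditions.

An outward flow decreases strictly on leaving a node, so it cannot start at $-\kappa$. The outward flows sum to zero, so they cannot all equal $\kappa$. This proves the claims about nodes. It also shows that a node takes the largest adjacent gap value, so the maximizer is unique. Finally, $\Phi_x$ is a maximum of affine functions with a unique, locally bounded maximizer. Danskin's theorem gives the last claim. ∎

*Proof of Theorem 2.3.* Let all edge lengths vary. Sorting the sample on each edge identifies $dx\,d\ell/n!$ with Lebesgue measure on the gap lengths, summed over the numbers of observations on the edges. We multiply this measure by $e^{\Phi+n\log n-n}/\prod_e\ell_e$.

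The flow of a regular sample is unique, because it is fixed at a jump on every edge. The sample therefore determines its jumps and their signs, its gap masses, its flow and its bin heights. Conversely, take any such data satisfying the flow and sign conditions. Setting $\Delta_i=m_ie^{-c_i}$ gives a sample with edge lengths $L_e$, and Lemma 2.2 shows that $c$ is its optimizer. The correspondence is thus a bijection. Summing the changes of the flow over all edges shows that the total mass equals the number of observations.

The flow conditions fix the total mass $m$ of a bin, given its signs and its numbers of gaps. For a bin with $j$ gaps and height $c$, polar coordinates on the simplex give
$$d\Delta_1\cdots d\Delta_j=m\,e^{-jc}\,dm_1\cdots dm_{j-1}\,dc.$$
The exponential of (6) contributes a factor $e^{-m}$ to this bin.

For an interval bin, $e^{-m}$ times the volume of admissible gap masses is the Poisson probability in (1). For a star, the mass of a nonempty arm is $\kappa+u_j-y'_{\sigma_j}$ plus its number of interior observations. Replacing arm masses by the $u_j$ therefore has Jacobian one, and gives (2). Together these factors form $\nu$.

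It remains to collect the height factors. On each edge, $\prod_ie^{(\bar n_i-1)c_i}$ equals $e^{-(c_{\rm first}+c_{\rm last})/2}$. A jump of size $d$ at an edge end carries an extra factor $e^{-d/2}$ beyond $e^{-\rho d}$. That jump is downward from the node, so the extra factor replaces the adjacent gap value by the node value. After division by $\prod L_e$, we obtain $\mathcal We^{-\rho T}$.

Both measures are invariant under a common dilation of the edges, which translates all heights. Multiply by a probability density evaluated at $\log\ell_{e_0}$, for one edge $e_0$, and integrate out the dilation. This gives the stated identity. ∎

*Proof of Proposition 2.4.* Let $r_{y,y'}(\theta)=\int e^{-\theta m}\pi_{y,y'}(dm)$. Since $Y$ descends at unit speed, this is a density in $y'$ of the $\theta$-resolvent of $Y$ killed on leaving $[0,b]$.

The process $b-Y$ is a spectrally negative Lévy process with Laplace exponent $\psi(v)=v-1+e^{-v}$. Its scale function $W$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ with $W(0)=1$, and has Laplace transform $1/(\psi(v)-\theta)$. The resolvent formula for such processes [9, Theorem 8.7] states that
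$$r_{y,y'}=\frac{W(b-y)W(y')}{W(b)}-W(y'-y).\tag{7}$$
Both sides are continuous in $y'\in[0,b)\setminus\{y\}$, so (7) holds at all these points.

*The scale function.* For $\operatorname{Re}v\ge0$ and $v\ne0$ we have $|1-e^{-v}|<|v|$. Also, $\psi$ has finitely many zeros in $\operatorname{Re}v\ge-1$. Hence, for some $\epsilon\in(0,1)$, its only zero in $\operatorname{Re}v\ge-\epsilon$ is the double zero at the origin.

For small $\theta=w^2/2$, the zeros of $\psi-\theta$ in this half-plane are $v(\pm w)$, where $v(w)=w+w^2/6+O(w^3)$ is analytic. The residues of $1/(\psi-\theta)$ there are $\pm v'(\pm w)/w$. Subtract $1/(v+1)$ to make the inversion integral absolutely convergent, and shift it to $\operatorname{Re}v=-\epsilon$. This gives
$$W(x)=Ke^{\alpha x}\sinh(\omega x+\upsilon)+O(e^{-\epsilon x}),\tag{8}$$
where
$$K=\tfrac2w(1+O(w^2)),\quad\alpha=\tfrac{w^2}6+O(w^4),\quad\omega=w+O(w^3),\quad\upsilon=\tfrac w3+O(w^3).$$

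*The eigenvalue.* Let $\zeta=w\tilde\kappa$ range over a small complex disc about $z$. Formula (7) extends there by analyticity, and $\omega b+\upsilon=2\zeta+O(\kappa^{-2})$. With $q=w/\sinh2\zeta$, equations (7) and (8) give
$$\begin{aligned}r_{++}=r_{--}&=\frac{W(b-1)}{W(b)}=1+\tfrac23\theta-w\coth2\zeta+O(\kappa^{-3}),\\ r_{-+}&=\frac1{W(b)}=\tfrac12e^{-\alpha b}q+O(\kappa^{-3}),\\ r_{+-}&=\frac{W(b-1)^2}{W(b)}-W(b-2)=2e^{\alpha b}q+O(\kappa^{-3}).\end{aligned}$$
The last line uses $\sinh^2(x-\omega)-\sinh x\sinh(x-2\omega)=\sinh^2\omega$.

Now $Q=-\partial_\theta r$, and by Cauchy's estimate differentiation multiplies the errors by $O(\kappa^2)$. Since $-\partial_\theta q\asymp\kappa$ and $bq=O(1)$, we obtain
$$\sqrt{Q_{+-}Q_{-+}}=-\partial_\theta q+O(\kappa^{-1}),\qquad h_\pm\to2^{\pm1/2}.$$
The vector $h$ is an eigenvector of $Q$ with eigenvalue $\chi=Q_{++}+\sqrt{Q_{+-}Q_{-+}}$. So (5) is a probability kernel when $\chi=\rho_s$. Writing $\Lambda(\zeta)=(\zeta\tanh\zeta)'$, we have
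$$\chi(\theta)=\partial_\theta(w\tanh\zeta)-\tfrac23+O(\kappa^{-1})=\frac{\Lambda(\zeta)}w-\frac23+O(\kappa^{-1}).$$

The function $\chi$ is strictly decreasing, and $\rho_s=\tilde\kappa+s-\frac23$. The equation $\chi=\rho_s$ therefore becomes
$$\Lambda(\zeta)/\zeta=1+s/\tilde\kappa+O(\kappa^{-2}).$$
From $z\tanh z=1$ we get $\Lambda(z)=z$, $\Lambda'(z)=0$ and $\Lambda''(z)=-2(z^2-1)/z$. Hence $\zeta=z-zs/\tilde\kappa+O((1+s^2)/\kappa^2)$. Substituting in $w=\Lambda(\zeta)(\tilde\kappa+s)^{-1}(1+O(\kappa^{-2}))$ proves (4).

*Parts 1 and 2.* From either sign, the probability of keeping that sign is $Q_{++}/\chi$. The correlation is
$$\frac{Q_{++}-\sqrt{Q_{+-}Q_{-+}}}{\chi}\longrightarrow\frac{(\zeta\coth\zeta)'}{\zeta}\Big|_{\zeta=z}=2-z^2.$$
The stationary mean is $-\chi'/\chi$, which has the stated expansion.

The conditional Laplace transforms of $m/\kappa^2$ are ratios of values of $Q_{\sigma\sigma'}$, and they converge in a neighborhood of zero. This gives the exponential moments and the convergence in law. For $(-,+)$, the limit is a tilted and size-biased version of the law with Laplace transform
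$$\frac{2\sqrt{2\theta}}{\sinh(2\sqrt{2\theta})}=\prod_{j\ge1}\Big(1+\frac{8\theta}{\pi^2j^2}\Big)^{-1}.$$
This is the law of a sum of independent exponential variables, so it has a density.

*Part 3.* For $|u|<1$, equations (7) and (8) give
$$r_{\kappa+\kappa u,\,0}\to\frac{\sinh\zeta(1-u)}{\sinh2\zeta},\qquad r_{\kappa+\kappa u,\,b-1}\to\frac{2\sinh\zeta(1+u)}{\sinh2\zeta}.$$
These transforms are uniformly bounded. Indeed, after a visit to $0$ or $b-1$, the process leaves $[0,b]$ before returning with probability bounded below. Their sum with weights $h_+$ and $h_-$ tends to $\sqrt2\,a_\zeta(u)$.

Omit the factor $\sum m_j$ from (2) and hold $h$ fixed. Terms with an empty arm contribute $O(\kappa^{d-2})$. By dominated convergence, the tilted total mass is then
$$\kappa^{d-1}\big(2^{d/2}a_\zeta^{*d}(0)+o(1)\big),$$
uniformly on the disc. Applying $-\partial_\theta=-(\tilde\kappa^2/\zeta)\partial_\zeta$ restores the factor $\sum m_j$ and gives $J_d$. The convergence on a disc gives the exponential moment. ∎

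### A.2 Proofs from Section 3

We first work with a local average over the sample size and the edge lengths. Put $\kappa_0=N/R=n\lambda_n$, so that $\kappa_0^2N=z^2n$, and put $\theta_0=z^2/(2\kappa_0^2)$.

Fix a compact interval $I$ of positive length, and let $\mathcal I_n$ be the set of integers in $n+\kappa_0^2I$. Let $\phi_n$ be the uniform probability density on the ball of radius $1/n$ about $\log\ell$ in $\mathbb H$. For a quantity $F(n',\eta)$ depending on the sample size and the lengths, set
$$\langle F\rangle=\frac1{|\mathcal I_n|}\sum_{n'\in\mathcal I_n}e^{-(n'-n)\theta_0}\int\phi_n(\eta)F(n',\eta)\,d\eta .$$
The following result is proved in Appendix B.

**Proposition A.1.** *Let $\kappa=\kappa_0(1+t/\sqrt N)$ and $s=p\kappa_0/\sqrt N$. Uniformly for $(t,p)$ in compact sets, $\langle Z(\kappa,s)\rangle\sim B_ne^{n\theta(\kappa,s)}$, where*
$$B_n=\Big(\frac{2\pi}{z^2N}\Big)^{1/2}\Big(\frac{z^4(z^2-1)}{4\pi N}\Big)^{\beta/2}\mathcal K(G)^{-1/2}\prod_v\gamma_{\deg v}.$$

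*Proof of Theorems 3.1 and 3.2.* Let $R_n=R+O(1/n)$ and $H=2(z^2-1)$, so that $0<H<3$. With $\kappa=\kappa_0(1+t/\sqrt N)$, define
$$F_x(t)=e^{\Phi_x(\kappa)+\kappa R_n},\qquad X_x(t)=\frac{\kappa_0}{\sqrt N}\big(T_x(\kappa)-R_n\big).$$
By Lemma 2.2, $X$ is continuous and nonincreasing, and $F'=-XF$. Expanding (4) gives
$$n\theta(\kappa,s)+(\kappa+s)R_n=\tfrac32N-\tfrac R6+\tfrac32(t+p)^2-\tfrac H2p^2+o(1).$$
Write $\mathsf E_n[\,\cdot\,]=\langle\int\cdot\,dx\rangle/B_n^*$, where $B_n^*=B_ne^{3N/2-R/6}$. Proposition A.1 says that, locally uniformly,
$$\mathsf E_n\big[F(t)e^{-pX(t)}\big]\to\exp\big\{\tfrac32(t+p)^2-\tfrac H2p^2\big\}.\tag{9}$$

*From the penalty to the constraint.* Let $\mathcal Y\sim\mathcal N(0,3-H)$, and put $F_\infty(t)=e^{-t\mathcal Y+Ht^2/2}$ and $X_\infty(t)=\mathcal Y-Ht$. The limit in (9) equals $\mathbb E[F_\infty(t)e^{-pX_\infty(t)}]$. Convergence of moment generating functions therefore gives
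$$\mathsf E_n[F(t)X(t)_+]\to\mathbb E[F_\infty(t)X_\infty(t)_+],$$
boundedly for $t$ in compact sets. Since $X$ is nonincreasing,
$$\min_{|t|\le a}F(t)=F(-a)-\int_{-a}^aF(t)X(t)_+\,dt,$$
and the same identity holds for $F_\infty$. It follows that
$$\lim_{a\to\infty}\lim_{n\to\infty}\mathsf E_n\Big[\min_{|t|\le a}F\Big]=\mathbb E\min_tF_\infty(t)=\mathbb E\,e^{-\mathcal Y^2/(2H)}=\sqrt{H/3}.$$

The maximized likelihood over $\mathcal F_{R_n}$ is at most $F(t)$ for every $t$, with equality if $X(t)=0$. It thus differs from $\min_{|t|\le a}F$ by at most
$$F(a)1\{X(a)>0\}+F(-a)1\{X(-a)<0\}.$$
Bound the indicators by $e^{-pX}$ with $p=\mp3a/(3-H)$. By (9), the limit superior of $\mathsf E_n$ of this error is at most $2\exp\{-3Ha^2/(2(3-H))\}$. Letting $a\to\infty$ gives
$$\langle S(R_n)\rangle\sim\sqrt{H/3}\;B_n^*.\tag{10}$$

*Removing the average.* The sequence $S_n$ is nondecreasing, as one sees by fixing $f$, integrating over $x_{n+1}$, and then taking the supremum over $f$.

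Suppose that $\ell'$ is within $O(1/n)$ of $\ell$. Map each edge of one network onto the corresponding edge of the other by a smooth increasing map. Choose it with derivative $1$ at the ends and with log-derivative of variation $O(1/n)$. Transporting a density changes $\mathrm{TV}(\log f)$ by at most $C/n$. Hence
$$S_n(\ell',R-C/n)\le S_n(\ell,R)\le S_n(\ell',R+C/n).$$
Taking $I=[0,\delta]$ gives $S_n(\ell,R)\le e^\delta\langle S(R+C/n)\rangle$. Taking $I=[-\delta,0]$ gives $S_n(\ell,R)\ge e^{-\delta}\langle S(R-C/n)\rangle$. Since $\delta>0$ is arbitrary, (10) yields $S_n\sim\sqrt{H/3}\,B_n^*$. This is Theorem 3.1.

In the same way, $Z_n(\kappa_0,0)$ is nondecreasing in the sample size for fixed $\kappa_0$, and transport changes it by a factor $e^{O(\kappa_0/n)}$. So (9) at $t=p=0$ gives $Z_n(\kappa_0,0)e^{\kappa_0R}\sim B_n^*$. Every $f\in\mathcal F_R$ satisfies $\prod f(x_i)\le e^{\Phi_x(\kappa_0)+\kappa_0R}$. The regret of $q_n$ is therefore at most $\log B_n^*+o(1)$, which proves Theorem 3.2. ∎

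*Proof of Corollary 3.3.* A tree has $2+\sum_{\deg v\ge3}(\deg v-2)$ leaves, so both formulas follow from Theorem 3.1. It remains to show that $\gamma_d\gamma_1^{d-2}<1$ for $d\ge3$.

Write $a=a_z$ and $\tilde a(u)=a(u)(1-zu\tanh zu)$. By (3),
$$\gamma_d=d\,(\tilde a*a^{*(d-1)})(0).$$
The function $\tilde a$ is nonnegative, even, and nonincreasing on $[0,\infty)$.

The same is true of $a*a$. For $0\le x\le2$, put $p=zx$ and $q=2z-p$. Direct integration gives
$$2\cosh^2z\,(a*a)'(x)=q\sinh p-\cosh p-\cosh q.$$
This is negative if $q\le1$. If $q>1$, then $p<1.4$ and $\sinh p<2$, so $q\sinh p-\cosh p<2(q-1)<\cosh q$.

Consequently $\tilde a*a*a$ is largest at zero, and
$$\gamma_d\le\tfrac d3\,\gamma_3\,\|a\|_1^{d-3},\qquad\|a\|_1=2/z^2.$$
When $u_1+u_2+u_3=0$, we have $4\prod_j\cosh wu_j=1+\sum_j\cosh2wu_j$. Integrating gives
$$a_w^{*3}(0)=\frac3{4\cosh^3w}\Big(1+\frac{\sinh2w}w+\frac{\sinh^2w}{w^2}\Big).$$
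Hence
$$\gamma_3\gamma_1=\tfrac34(1-z^{-2})(1+z^{-2}+5z^{-4})=0.9404\ldots$$
Since $2\gamma_1/z^2<0.77$, we conclude that $\gamma_d\gamma_1^{d-2}\le0.941\cdot\frac d3\,(0.77)^{d-3}<0.97$ for all $d\ge3$. ∎

*Proof of Corollary 3.4.* For the upper bound we follow [19]. Take the minimax code $q$ for $n+1$ observations, and average its predictive densities $q(\cdot\mid x_1,\dots,x_i)$ over $0\le i\le n$. By convexity and the chain rule, this estimator has Kullback–Leibler risk at most $\mathrm{Reg}_{n+1}/(n+1)$. The Hellinger loss is at most half the Kullback–Leibler divergence, so Theorem 3.1 gives the bound.

For the lower bound, let $k=\lceil(nR^2)^{1/3}\rceil$ and $\epsilon=R/(5k)$. For large $n$, the interiors of the edges contain $k$ disjoint closed intervals of length $1/(2k)$. Let $f$ equal $1+\epsilon$ on one half of each interval and $1-\epsilon$ on the other, in either order, and let $f=1$ elsewhere. These $2^k$ densities lie in $\mathcal F_R$. Reversing the order in one interval produces squared Hellinger distance $(1+o(1))/(100n)$. Assouad's lemma gives $\mathcal M_n\ge ck/n$. ∎

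## B Appendix: Renewal and Local Limit Results

This appendix proves Proposition A.1. We keep its notation, and all estimates are uniform for bounded $(t,p)$ and over the averaging window.

We first write the measure of Theorem 2.3 probabilistically. Draw the stars independently from the laws in Proposition 2.4(3). On each edge, let $\sigma_{e,0}$ be the sign of the tail arm, and generate $(m_{e,j},\sigma_{e,j})_{j\ge1}$ from the kernel (5). Let the jumps be $\sigma_{e,j}\xi_{e,j}/\rho_s$ for $j\ge0$, where the $\xi_{e,j}$ are independent standard exponential variables.

For $k\in\mathbb N_0^E$, keep the first $k_e$ interval bins on edge $e$, and put
$$D_e=\rho_s^{-1}\sum_{j=0}^{k_e}\sigma_{e,j}\xi_{e,j}.$$
Say that $k$ *matches* if each $\sigma_{e,k_e}$ is opposite to the outward sign of the head arm. Fix a spanning tree, and let $\mathcal C$ be the $\beta\times|E|$ matrix of its fundamental cycles. The jumps come from a choice of heights exactly when $\mathcal CD=0$. For every $F\ge0$,
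$$\int Fe^{-\rho_sT}\,dc\,d\nu=\rho_s^{-|E|}\prod_vJ_{\deg v}\sum_k\mathbb E\big[1_{\rm match}\,\delta(\mathcal CD)\,e^{\theta\sum M_e}F\big].\tag{11}$$
Indeed, an edge has one more jump than interval bins, which leaves one factor $\rho_s^{-1}$. The factors $h$ in (5) telescope to $h_{\sigma_0}/h_{\sigma_k}=h_{\sigma_0}h_{-\sigma_k}$, and these are absorbed by the stars.

The symbol $\delta(\mathcal CD)$ means that we solve for the first jump on each edge outside the tree and insert its density. It is a multiple of Lebesgue measure on a linear subspace of the jumps, so it can also be evaluated in other coordinates.

**Lemma B.1.** *For some $c>0$, the samples that are irregular or have $T>4R$ contribute at most $e^{n\theta-cN}$ to $Z_n(\kappa,s)$.*

*Proof.* Consider first a single edge, a sample size $m\le n$, and a penalty $\kappa'\asymp N$. Irregular samples have constant $\hat g$ and contribute at most $1$. For regular samples, $\mathcal W\le e^T/m$. Apply Theorem 2.3 and (11) with $s=-1$. At most one $k$ gives total mass $m$, so
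$$Z_m(\kappa',0)\le n^Ce^{m\theta(\kappa',-1)}.\tag{12}$$

On $G$, split a density into its edge probabilities and its conditional densities, and maximize these separately. There are at most $(n+1)^{|E|}$ vectors of edge counts, and each maximized multinomial probability is at most $1$. So (12) also holds on $G$, with a larger $C$.

We have $\Phi(\kappa)-sT\le\Phi(\kappa/2)-(\kappa/2+s)T$ and $n\theta(\kappa/2,-1)\sim2N$. Samples with $T>4R$ therefore contribute at most $e^{o(N)}$, whereas $n\theta\sim N/2$.

If $T\le4R$, then $\hat g\ge-4R$. Since $|U|\le\kappa$, edge $e$ then contains at least $n\ell_ee^{-4R}-2\kappa\ge c'n$ observations. Suppose also that $\hat g$ is constant on $e$. Repeat the splitting with penalty $\kappa+s$, keeping the uniform conditional density on $e$. The contribution is at most
$$n^C\exp\{(1-c')n\theta(\kappa+s,-1)\}=\exp\{(1-c'+o(1))N/2\}.\qquad∎$$

We also need Blackwell's theorem for a triangular array. Results of this kind are known [6], and we include the short argument.

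**Lemma B.2.** *For each $n$, let $\Sigma_k$ be the partial sums of i.i.d. positive variables with mean $\mu_n$ and a uniformly bounded exponential moment. Suppose that their law converges to one with a nonzero absolutely continuous part. Then, for $a>0$ and any $t_n\to\infty$,*
$$\sum_k\mathbb P(t_n<\Sigma_k\le t_n+a)=a/\mu_n+o(1).$$

*Proof.* The characteristic functions converge locally uniformly to one whose modulus is less than $1$ away from zero. The variances have a positive limit, and the third moments are bounded. The Fourier proof of Stone's local limit theorem [17] therefore applies uniformly. It shows that $\mathbb P(t<\Sigma_k\le t+a)$ equals $a$ times the corresponding normal density at $t$, up to $o(k^{-1/2})$, uniformly in $t$ as $k,n\to\infty$.

Sum this over $|k\mu_n-t_n|\le A\sqrt{t_n}$. As $n\to\infty$ and then $A\to\infty$, the sum is $a/\mu_n+o(1)$.

For the other $k$, put $x=|k\mu_n-t_n|$. One half of the sum must deviate from its mean by at least $(x-a)/2$. The other half falls in a given interval of length $a$ with probability $O(k^{-1/2})$. Each term is thus at most $Ck^{-1/2}e^{-c\min(x^2/k,\,x)}$. Their total vanishes in the same double limit. ∎

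*Proof of Proposition A.1.* Note that $(n'-n)(\theta-\theta_0)=o(1)$ for $n'\in\mathcal I_n$. By Theorem 2.3, (11), Lemma B.1 and Stirling's formula,
$$\langle Z\rangle=(1+o(1))\,e^{n\theta}\,\frac{\sqrt{2\pi n}}{|\mathcal I_n|}\,\rho_s^{-|E|}\prod_vJ_{\deg v}\cdot\Xi+O(e^{n\theta-cN}),\tag{13}$$
where
$$\Xi=\sum_k\mathbb E\Big[1\Big\{\text{match},\ \sum_eM_e\in n+\kappa_0^2I,\ T\le4R\Big\}\,\delta(\mathcal CD)\,\phi_n(\log L)\,\mathcal W\Big].$$
We evaluate $\Xi$ in four steps. Put $a_n=\log^2n$, and call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. We use repeatedly that $\rho_s\sim N/R$ and $\mu N=n(1+O(N^{-1/2}))$.

*Step 1: truncation.* Let $k_e^\circ=\lfloor N\ell_e-N^{2/3}\rfloor$. On edge $e$, divide the indices $1\le j\le k_e^\circ$ with $\sigma_{e,j}=+$ into two groups. The first has $j\le k_e^\circ/2$, and the second contains the rest. Let $\bar\Gamma_{e,i}$ be the size of group $i$, and let $\Gamma_{e,i}$ be the sum of its variables $\xi_{e,j}$.

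Set $\xi^\circ=\xi\,\bar\Gamma_{e,i}/\Gamma_{e,i}$ within a group, and $\xi^\circ=\xi$ elsewhere. Given the stars and the chains, the $\Gamma_{e,i}$ are independent gamma variables with shapes $\bar\Gamma_{e,i}$, and they are independent of $\xi^\circ$.

Let $\mathcal G$ be the event on which both of the following hold.

- Every arm mass is at most $a_n\kappa^2$, and every $\xi_{e,0}$ is at most $a_n$.
- On each edge, over any $j$ consecutive indices in $[1,2N]$, the sums of $m/\mu-1$, $\sigma$, $\sigma\xi^\circ$ and $\xi^\circ-1$ are at most $a_n\sqrt j$ in absolute value.

Let $\mathcal B$ be the event that $|\Gamma_{e,i}-\bar\Gamma_{e,i}|\le a_n\sqrt N$ for all $e$ and $i$. The sign chain mixes at a uniform geometric rate, and all summands have bounded exponential moments. Chernoff bounds thus show that $\mathcal G\cap\mathcal B$ fails with negligible probability. For the sums involving $\xi^\circ$, apply the bounds to $\xi$ and use $\Gamma/\bar\Gamma=1+O(\sqrt{a_n/N})$, which holds outside a negligible event.

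The failure also contributes negligibly to $\Xi$. On the support of the integrand, $\phi_n\mathcal W\le n^C$. Each density inserted by $\delta(\mathcal CD)$ is at most $\rho_s$, and is negligible if the solved value of $\xi_{e,0}$ exceeds $a_n$. No other condition involves $\xi_{e,0}$. Terms with $\max_ek_e>2N$ are at most $n^Ce^{-c\max k_e}$, because their total mass is unusually small. So their sum is negligible too.

For the remaining $k$, all heights are $O(a_nN^{-1/2})$ on $\mathcal G\cap\mathcal B$. The constraints on $\log L$ and $\sum M_e$ then force
$$M_e=n\ell_e\big(1+O(a_nN^{-1/2})\big),\qquad k_e=N\ell_e+O(a_n\sqrt N).$$
We may therefore restrict the sum to $|k_e-N\ell_e|\le N^{2/3}$. In this range, on $\mathcal G\cap\mathcal B$, we have $T\to R$ and $\mathcal W\sim\prod_e(n\ell_e)^{-1}$. In particular, the condition $T\le4R$ can be dropped.

*Step 2: integrating the gamma variables.* Measure heights along $e$ from its tail, and define
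$$A_e=-\log\sum\frac m{M_e}\,e^{-(c-c_{e^-})}.$$
Then $\log L_e=\log M_e-A_e-c_{e^-}$. The vector of tail heights is a fixed linear function $c(D)$, computed along the spanning tree.

Condition on everything except $\Gamma$, and suppose that $\mathcal G$ holds. The derivative of $A_e$ with respect to jump $j$ is the fraction of the length of $e$ lying beyond that jump. On $\mathcal B$, and for $j\le k_e^\circ$, this fraction is $1-j/k_e^\circ+O(N^{-1/3})$. Averaging over each group with weights $\xi^\circ$ gives
$$\frac{\partial(D_e,A_e)}{\partial(\Gamma_{e,1},\Gamma_{e,2})}=\frac1{\rho_s}\big(\mathsf B+O(N^{-1/3})\big),\qquad\mathsf B=\begin{pmatrix}1&1\\3/4&1/4\end{pmatrix}.$$
The map is thus a diffeomorphism on the box $\mathcal B$.

Let $(D^\circ,A^\circ)$ be the value of $(D,A)$ for $k=k^\circ$ and $\Gamma=\bar\Gamma$. Since $0\le k_e-k_e^\circ=O(N^{2/3})$,
$$\binom{D_e}{A_e}=\binom{D_e^\circ}{A_e^\circ}+\frac{\mathsf B(\Gamma_e-\bar\Gamma_e)}{\rho_s}+O(a_nN^{-2/3}).$$

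By Stirling's formula, each gamma density on $\mathcal B$ is $1+o(1)$ times the normal density with mean $\bar\Gamma_{e,i}$ and variance $N\ell_e/4$. The error in the last display is $O(a_nN^{-1/6})$ standard deviations, and the box is $O(a_n)$ standard deviations wide. The error therefore changes the normal log-density by $o(1)$. Hence the conditional density of $(D,A)$, restricted to $\mathcal B$, is uniformly
$$(1+o(1))\,\mathfrak g(D-D^\circ,A-A^\circ)+\text{negligible}.$$
Here $\mathfrak g$ is the centered normal density with independent edges and covariances $N\ell_e\mathsf B\mathsf B^\top/(4\rho_s^2)$. The formula also holds outside the image of $\mathcal B$, where $\mathfrak g$ is negligible.

Let $\mathfrak F$ be generated by the stars and by $(m,\sigma,\xi^\circ)$ up to the indices $k^\circ$. Define the $\mathfrak F$-measurable function
$$\Omega(M)=\int\delta(\mathcal CD)\,\phi_n\big(\log M-A-c(D)\big)\,\mathfrak g(D-D^\circ,A-A^\circ)\,dD\,dA.$$
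It is bounded by $n^C$. So we may replace $\mathcal G$ by the event $\mathcal G^\circ\in\mathfrak F$ that imposes its conditions only up to $k^\circ$. Up to a negligible error,
$$\Xi=(1+o(1))\prod_e(n\ell_e)^{-1}\sum_k\mathbb E\Big[1_{\mathcal G^\circ}1\Big\{\text{match},\ \sum_eM_e\in n+\kappa_0^2I\Big\}\Omega(M)\Big].\tag{14}$$

*Step 3: summing over the numbers of bins.* As a function of $\log M\in\mathbb H$, $\Omega$ is a multiple of a nondegenerate normal density, smoothed by $\phi_n$. Its scale is $N^{-1/2}$, and on $\mathcal G^\circ$ its center is within $O(a_nN^{-1/2})$ of $\log\ell$. On the slab $\sum M_e\in n+\kappa_0^2I$, it is therefore negligible outside the region
$$|M_e/(n\ell_e)-1|\le a_n^2N^{-1/2}\qquad(e\in E).$$
Inside this region, $\log\Omega$ changes by $o(1)$ when $M$ moves by $O(\kappa^2)$. By the Chernoff bounds of Step 1, we may extend the sum in (14) to all $k\ge k^\circ$ with negligible error.

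Given $\mathfrak F$, the edges evolve independently. On each edge, the values of $M_e$ at matching indices form a delayed renewal process with mean spacing $2\mu$. After division by $\kappa^2$, the spacings satisfy Lemma B.2 by Proposition 2.4, and the delay has a bounded exponential moment. The region above lies about $N^{2/3}\mu$ beyond the starting point of this process.

It follows that a cube of side $\epsilon\kappa^2$ in the region contains, in conditional expectation, $(1+o(1))(\epsilon\kappa^2/2\mu)^{|E|}$ matching values of $M$, uniformly in its position. Approximate the slab from inside and outside by such cubes, and let $\epsilon\to0$. The sum over matching $k$ becomes integration against $(2\mu)^{-|E|}dM$.

In the same region,
$$\prod_e\frac{dM_e}{n\ell_e}\sim\prod_ed\log M_e\sim d\eta\,\frac{d(\sum_eM_e)}n,$$
where $\eta$ is the class of $\log M$ in $\mathbb H$. Integration in $\eta$ removes $\phi_n$. Up to a negligible error, we obtain
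$$\Xi=(1+o(1))\,\frac{|\mathcal I_n|}{n\,(2\mu)^{|E|}}\;\mathbb E\,\mathfrak g_0(\mathcal CD^\circ),\tag{15}$$
where $\mathfrak g_0$ is the centered normal density with covariance $N\mathcal C\operatorname{diag}(\ell)\mathcal C^\top/(2\rho_s^2)$. For a tree, $\mathfrak g_0=1$.

*Step 4: closing the cycles.* The sign correlation tends to $r=2-z^2$. The long-run variance of $\sigma_j\xi_j$ therefore tends to
$$\tau^2=2+2\sum_{j\ge1}r^j=\frac2{z^2-1}.$$
By the central limit theorem for these uniformly mixing chains, the sums $N^{-1/2}\sum_{j\le k_e^\circ}\sigma_{e,j}\xi_{e,j}$ converge to independent $\mathcal N(0,\tau^2\ell_e)$ variables. Each sum equals
$$\frac{\rho_sD_e^\circ}{\sqrt N}+\frac1{\sqrt N}\sum_{i=1}^2(\Gamma_{e,i}-\bar\Gamma_{e,i}).$$
Given $\mathfrak F$, the second terms converge to independent $\mathcal N(0,\ell_e/2)$ variables. Dividing characteristic functions shows that the first terms converge to independent $\mathcal N(0,(\tau^2-\frac12)\ell_e)$ variables. After rescaling, $\mathfrak g_0$ is a fixed bounded continuous function, so
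$$\mathbb E\,\mathfrak g_0(\mathcal CD^\circ)\sim\rho_s^\beta\,(2\pi\tau^2N)^{-\beta/2}\det\big(\mathcal C\operatorname{diag}(\ell)\mathcal C^\top\big)^{-1/2}.\tag{16}$$
A maximal minor of $\mathcal C$ is $\pm1$ if its columns are the complement of a spanning tree, and zero otherwise. By the Cauchy–Binet formula, the determinant is $\mathcal K(G)$.

The main term of (15) is at least $n^{-C}$, so the negligible errors can be discarded. Insert (15) and (16) in (13), and use
$$\rho_s\sim\kappa,\qquad\mu\sim\kappa^2/z^2,\qquad\prod_vJ_{\deg v}\sim2^{|E|}\kappa^{2|E|+|V|}z^{-2|V|}\prod_v\gamma_{\deg v}.$$
This gives
$$\langle Z\rangle\sim e^{n\theta}\sqrt{\frac{2\pi}n}\;\kappa\,z^{2(\beta-1)}\,(2\pi\tau^2N)^{-\beta/2}\,\mathcal K(G)^{-1/2}\prod_v\gamma_{\deg v}.$$
Since $\kappa^2/n\sim z^2/N$, the right side is asymptotic to $B_ne^{n\theta}$. ∎
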